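# Strong Uninvadability Does Not Imply Asymptotic Stability of Polymorphic Population States in the Variational Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Hingu, Mallikarjuna Rao and Shaiju (2016) asserts that a finitely supported, strongly uninvadable population state is asymptotically stable for the replicator dynamics in the variational norm. We show that this is false, even for a polynomial payoff on an interval. We then give a short proof of the assertion under one additional hypothesis, a bound on the antisymmetric part of the payoff. For such states the bound is automatic in doubly symmetric games, negative definite games and finite games.

## 1. Introduction

When a game has finitely many pure strategies, every evolutionarily stable state is asymptotically stable under the replicator dynamics (Hofbauer, Schuster and Sigmund (1979)). The proof combines a Lyapunov function, relative entropy, with the compactness of the simplex. With a continuum of strategies the Lyapunov function remains available, but the set of population states is no longer compact in the variational norm.

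Bomze (1990) proved convergence to a strongly uninvadable state under either a compactness assumption or a negative definiteness assumption. Oechssler and Riedel (2001) showed that an uninvadable monomorphic state is Lyapunov stable, and that it attracts weakly if the payoff is continuous. Van Veelen and Spreij (2009) showed that only finitely supported, or polymorphic, states can be asymptotically stable in the variational norm.

The closest work is Hingu et al. (2016), which we cite in its arXiv version. Its Theorem 10 gives the Lyapunov stability of strongly unbeatable polymorphic states. Its main result, Theorem 11, asserts the asymptotic stability of every strongly uninvadable polymorphic state.

This article began as an attempt to simplify the proof of Theorem 11. **That theorem cannot be proved at full strength, because it is false.** Example 1 refutes it in a few lines. Theorem 2 gives counterexamples with compact strategy space, continuous payoff and any prescribed weights. In these games the mutants are continually replaced by other mutants that are closer to neutral, so the total selection against them is finite. We know of no earlier counterexample.

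In place of the assertion we prove Theorem 4, which adds a bound on the antisymmetric part of the payoff. Its proof shows directly that trajectories are Cauchy, with no compactness argument or abstract stability theorem. In particular, the assertion is true for every bounded measurable payoff with $u(z,w)=u(w,z)$.

Several ideas come from earlier work. The entropy method for general strategy spaces is due to Bomze (1990, 1991). Exponential-family solutions like those in Example 2 were used for quadratic payoffs by Cressman and Hofbauer (2005). Our two results also have analogues for convex gradient flows in Hilbert space. There, convergence can be weak without being strong (Baillon (1978)), while a symmetry assumption makes trajectories Cauchy (Bruck (1975)).

Section 2 fixes notation and states the problem. The first part of Section 3 contains a lemma on polymorphic states and the counterexamples, and the second part contains the stability theorems. Section 4 concludes. The Appendix locates the error in the earlier proof.

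## 2. Preliminaries and Problem Description

Let $S$ be a Polish space and let $u:S\times S\to\mathbb R$ be bounded and measurable. The set of population states, that is, Borel probability measures on $S$, is denoted by $\Delta$. It is complete for the variational distance
$$\|Q-R\|=2\sup_{F\text{ Borel}}|Q(F)-R(F)|.$$
For finite signed measures put
$$E(Q,R)=\int_S\int_S u(z,w)\,R(dw)\,Q(dz).$$

The replicator dynamics is
$$\dot Q_t(dz)=\sigma(z,Q_t)\,Q_t(dz),\qquad \sigma(z,Q)=E(\delta_z,Q)-E(Q,Q).$$
For each $Q_0\in\Delta$ it has a unique solution in $\Delta$, defined for all $t\ge0$ (Oechssler and Riedel (2001, Theorem 2)). The measure $\exp\bigl(-\int_0^t\sigma(\cdot,Q_s)\,ds\bigr)Q_t$ has derivative zero, which gives the familiar formula
$$\frac{dQ_t}{dQ_0}(z)=\exp\int_0^t\sigma(z,Q_s)\,ds. \tag{2.1}$$

Throughout, $P^*=\sum_{j=1}^k\alpha_j\delta_{x_j}$ is a *polymorphic* state, with distinct points $x_j$ and positive weights $\alpha_j$. We write
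$$g(Q)=E(P^*,Q)-E(Q,Q).$$

**Definition 1** (Bomze (1990); Bomze and Weibull (1995)). The state $P^*$ is *strongly uninvadable* if, for some $\epsilon>0$, we have $g(Q)>0$ whenever $0<\|Q-P^*\|\le\epsilon$. It is *strongly unbeatable* if the same holds with $g(Q)\ge0$.

**Definition 2.** A rest point $P^*$ is *Lyapunov stable* if $\sup_{t\ge0}\|Q_t-P^*\|\to0$ as $\|Q_0-P^*\|\to0$. It is *strongly attracting* if $\|Q_t-P^*\|\to0$ for every $Q_0$ in some norm neighbourhood of $P^*$. It is *asymptotically stable* if it has both properties.

The statement under examination is the following.

**Assertion** (Hingu et al. (2016, Theorem 11)). *Every strongly uninvadable polymorphic state is asymptotically stable.*

We measure the antisymmetric part of the payoff by
$$K(Q,R)=E(Q-P^*,R-P^*)-E(R-P^*,Q-P^*).$$
We also use the relative entropy $H(Q\,|\,R)=\int\ln(dQ/dR)\,dQ$, taken to be $+\infty$ unless $Q\ll R$. Pinsker's inequality (Tsybakov (2009, Lemma 2.5)) states that
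$$\|Q-R\|^2\le 2H(Q\,|\,R). \tag{2.2}$$

## 3. Stability of Polymorphic Population States

### 3.1. Properties of Strongly Uninvadable States

Suppose that $P^*$ is strongly unbeatable, with $\epsilon$ as in Definition 1. Fix $0<\eta\le\min\{\epsilon/2,\alpha_1,\dots,\alpha_k\}$ and set
$$\Omega=\{Q\in\Delta:\|Q-P^*\|\le\eta\},\qquad a(Q)=E(P^*,P^*)-E(Q,P^*).$$

**Lemma 1.** *If $P^*$ is polymorphic and strongly unbeatable, then every $Q\in\Omega$ satisfies*
$$0\le a(Q)\le2g(Q)\qquad\text{and}\qquad E(Q-P^*,Q-P^*)\le a(Q).$$

*Proof.* Put $D=Q-P^*$. Since $Q(\{x_j\})\ge\alpha_j/2$ for every $j$, the measure $P^*+2D$ is a population state. It lies within distance $\epsilon$ of $P^*$, so
$$0\le g(P^*+\lambda D)=\lambda a(Q)-\lambda^2E(D,D)\qquad(0\le\lambda\le2). \tag{3.1}$$
Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $a(Q)\ge0$. Taking $\lambda=1$ gives $E(D,D)=a(Q)-g(Q)\le a(Q)$. Taking $\lambda=2$ then gives $a(Q)\le2g(Q)$. ∎

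We now show that strong uninvadability does not force convergence. In the next two examples $S=[0,1]$, $P^*=\delta_0$ and
$$Q_0=\frac{\delta_0+c\,\ell}{1+c},\qquad c>0, \tag{3.2}$$
where $\ell$ is Lebesgue measure. Since $\|Q_0-P^*\|=2c/(1+c)$, these initial states come arbitrarily close to $P^*$.

**Example 1.** Let
$$u(z,w)=\begin{cases}w-z-w^2&\text{if }z>0\text{ and }w>0,\\ 0&\text{otherwise.}\end{cases}$$
Write a state $Q\ne\delta_0$ as $(1-m)\delta_0+mR$, where $m>0$ and $R$ is a probability measure on $(0,1]$. The term $w-z$ contributes nothing to $E(Q,Q)$, so
$$g(Q)=m^2\int w^2\,R(dw)>0.$$
Thus $\delta_0$ is strongly uninvadable.

Decompose the trajectory from (3.2) in the same way, and put $\tau(t)=\int_0^t m(s)\,ds$. For $z>0$, the function $\sigma(z,Q_t)$ equals $-m(t)z$ plus a term independent of $z$. By (2.1), $R_t$ is the exponential law of rate $\tau(t)$ conditioned on $(0,1]$. This conditioning lowers the second moment, so
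$$\int w^2\,R_t(dw)\le\min\{1,2/\tau^2\}.$$
The equation for the atom at $0$ reads $\dot m=-(1-m)g(Q_t)$. Hence
$$\frac{d}{dt}\ln\frac{m}{1-m}=-m\int w^2\,R_t(dw)\ \ge\ -\dot\tau\,\min\{1,2/\tau^2\}.$$
Since $\int_0^\infty\min\{1,2/\tau^2\}\,d\tau=2\sqrt2<3$, we obtain
$$\frac{m(t)}{1-m(t)}\ge c\,e^{-3}\qquad\text{for all }t\ge0.$$
So for every $c>0$, the distance $\|Q_t-\delta_0\|=2m(t)$ stays bounded away from zero. The state $\delta_0$ is not strongly attracting, and the Assertion is false.

The discontinuity of this payoff is not the cause of the failure.

**Example 2.** Fix $1<r\le2$ and let
$$u_r(z,w)=zw^r-z^rw-z^rw^r.$$
For $r=2$ this is a polynomial. With $m_p(Q)=\int z^p\,Q(dz)$ we have
$$E(\delta_z,Q)=z\,m_r-z^r(m_1+m_r),\qquad g(Q)=m_r(Q)^2.$$
Hence $g(Q)>0$ for all $Q\ne\delta_0$. We show that no trajectory starting from (3.2) converges to $\delta_0$ in norm.

By (2.1), $Q_t$ is proportional to $\delta_0+c\,e^{Az-Bz^r}dz$, where
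$$A=\int_0^t m_r(Q_s)\,ds,\qquad B=\int_0^t\bigl(m_1(Q_s)+m_r(Q_s)\bigr)\,ds.$$
Put $M_p=\int_0^1z^pe^{Az-Bz^r}dz$. Then $Q_t(\{0\})=1/(1+cM_0)$, so it suffices to bound $M_0$ away from zero.

We have $0\le A\le B$, and $M_0\ge e^{-1}$ as long as $B\le1$. It remains to treat the part of the trajectory, if any, on which $B\ge1$. Since $\dot B>0$, we may use $B$ as the independent variable:
$$\frac{dA}{dB}=\frac{M_r}{M_1+M_r},\qquad \frac{dM_0}{dB}=M_1\frac{dA}{dB}-M_r=-\frac{M_r^2}{M_1+M_r}.$$

Let $y=M_2/M_1$, the mean of the probability density $ze^{Az-Bz^r}/M_1$. Jensen's inequality gives $M_r/M_1\le y^{r-1}$ and $M_{r+1}/M_1\ge y^r$. The Cauchy–Schwarz inequality gives $M_1/M_0\le y$. Therefore
$$\frac{dA}{dB}\le y^{r-1},\qquad -\frac{d\ln M_0}{dB}\le\Bigl(\frac{M_r}{M_1}\Bigr)^2\frac{M_1}{M_0}\le y^{2r-1}. \tag{3.3}$$
To bound $y$, observe that
$$0\le\int_0^1\frac{d}{dz}\bigl(z^2e^{Az-Bz^r}\bigr)dz=2M_1+AM_2-rBM_{r+1}\le M_1\,(2+Ay-rBy^r).$$
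In the variables $X=AB^{-1/r}$ and $Y=yB^{1/r}$, this says $rY^r\le2+XY$. It follows that
$$Y^{r-1}\le2+X/r.$$
Indeed, this is trivial for $Y\le1$, and for $Y>1$ we divide by $rY$.

The first inequality in (3.3) now gives
$$B\,\frac{dX}{dB}\le Y^{r-1}-\frac Xr\le2.$$
Since $X\le1$ at $B=1$, we get $X\le1+2\ln B$ and $Y^{r-1}\le3+2\ln B$ for $B\ge1$. The second inequality in (3.3) then yields
$$\ln M_0\ \ge\ -1-\int_1^\infty b^{-2+1/r}\,(3+2\ln b)^{\frac{2r-1}{r-1}}\,db.$$
The integral is finite because $r>1$. Thus $\delta_0$ is not strongly attracting.

The next theorem extends this to supports of every size. Its part (iii) will show that the exponent in the hypothesis of Theorem 4 cannot be lowered.

**Theorem 2.** *Let $k\ge1$, let $\alpha_1,\dots,\alpha_k$ be positive with sum $1$, and let $0<\theta<1$. There are a compact set $S\subset\mathbb R^2$, a continuous payoff $u$ and a polymorphic rest point $P^*$ with these weights such that:*

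*(i) $g(Q)>0$ for every $Q\ne P^*$, so that $P^*$ is strongly uninvadable;*

*(ii) $P^*$ is not strongly attracting;*

*(iii) for some constant $C$, we have $K(Q,R)\le C\,(g(Q)+g(R))^\theta$ for all $Q,R\in\Delta$.*

*Proof.* Choose $r\in(1,2]$ with $(r+1)/(2r)\ge\theta$. Regard $\alpha=(\alpha_i)$ as a probability measure on $\{1,\dots,k\}$, and set
$$S=\{1,\dots,k\}\times[0,1],\qquad u\bigl((i,z),(j,w)\bigr)=u_r(z,w)-\frac{\mathbf 1_{\{i=j\}}}{\alpha_i},\qquad P^*=\alpha\otimes\delta_0.$$
Let $(q_i)$ be the first marginal of $Q$, and let $m_p(Q)$ denote the moments of its second marginal. Then
$$g(Q)=m_r(Q)^2+\sum_i\frac{q_i^2}{\alpha_i}-1=m_r(Q)^2+\sum_i\frac{(q_i-\alpha_i)^2}{\alpha_i},$$
which proves (i).

Against a state with first marginal $\alpha$, the added payoff term contributes $-1$ to every pure strategy. So $\alpha\otimes Q_t$ is a trajectory of this game whenever $Q_t$ is a trajectory for $u_r$. In particular, $P^*$ is a rest point. Since $\|\alpha\otimes Q_t-P^*\|=\|Q_t-\delta_0\|$, Example 2 proves (ii).

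Finally, symmetric payoff terms cancel in $K$, and $m_1\le m_r^{1/r}$. Thus
$$K(Q,R)=2\bigl[m_1(Q)m_r(R)-m_r(Q)m_1(R)\bigr]\le2\,m_r(Q)^{1/r}m_r(R)\le2\bigl(g(Q)+g(R)\bigr)^{\frac{r+1}{2r}}.$$
As $g$ is bounded, (iii) follows. ∎

### 3.2. Stability of $P^*$

The Lyapunov half of the Assertion is correct. It is Theorem 10 of Hingu et al. (2016), and we include the standard entropy argument because we need the estimate it provides. Put
$$V(Q)=H(P^*\,|\,Q)=\sum_{j=1}^k\alpha_j\ln\frac{\alpha_j}{Q(\{x_j\})}.$$
Note that $V(Q)\to0$ as $\|Q-P^*\|\to0$.

**Theorem 3.** *Let $P^*$ be polymorphic and strongly unbeatable. If $V(Q_0)<\eta^2/2$, then for all $t\ge0$ we have $Q_t\in\Omega$ and*
$$\tfrac12\|Q_t-P^*\|^2+\int_0^tg(Q_s)\,ds\le V(Q_0). \tag{3.4}$$
*In particular, $P^*$ is a Lyapunov stable rest point.*

*Proof.* Since $\sum_j\alpha_j\sigma(x_j,Q)=g(Q)$, formula (2.1) gives $V(Q_t)=V(Q_0)-\int_0^tg(Q_s)\,ds$. With (2.2), this proves (3.4).

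In particular $\|Q_0-P^*\|<\eta$. At a first time with $\|Q_t-P^*\|=\eta$, the integral in (3.4) would be nonnegative, contradicting $V(Q_0)<\eta^2/2$. So the trajectory stays in $\Omega$, and $\|Q_t-P^*\|^2\le2V(Q_0)$ for all $t$. This bound shows that $P^*$ is a rest point (take $Q_0=P^*$) and that it is Lyapunov stable. ∎

We now prove the corrected form of the Assertion.

**Theorem 4.** *Let $P^*$ be polymorphic and strongly unbeatable. Suppose that there is a constant $C\ge0$ such that*
$$K(Q,R)\le C\,\bigl(g(Q)+g(R)\bigr) \tag{3.5}$$
*for all $Q,R$ in a norm neighbourhood of $P^*$. Then every trajectory starting sufficiently close to $P^*$ converges in norm to a zero of $g$. If, in addition, $P^*$ is strongly uninvadable, then it is asymptotically stable.*

*Proof.* Choose $\eta$ so small that (3.5) holds on $\Omega$. In the strongly uninvadable case, require also that $g>0$ on $\Omega\setminus\{P^*\}$. Let $V(Q_0)<\eta^2/2$, and write
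$$D_t=Q_t-P^*,\qquad g_t=g(Q_t),\qquad \Gamma(s)=\int_s^\infty g_t\,dt.$$
By Theorem 3, the trajectory stays in $\Omega$, $\Gamma(0)$ is finite, and $\Gamma(s)\to0$ as $s\to\infty$.

We estimate the entropy of $Q_t$ relative to its own starting point. By (2.1),
$$H(Q_t\,|\,Q_0)=\int_0^tE(Q_t-Q_s,Q_s)\,ds=\int_0^t\bigl[E(D_t,D_s)-a(Q_t)+g_s\bigr]\,ds.$$
Since $a(Q_t)\ge0$, hypothesis (3.5) bounds the integrand above by
$$\tfrac12\bigl[E(D_t,D_s)+E(D_s,D_t)\bigr]+\tfrac C2\,(g_t+g_s)+g_s.$$
Integrate over the triangle $0\le s\le t\le T$. The last two terms contribute at most $(\frac C2+1)\,T\,\Gamma(0)$. The first term is symmetric in $s$ and $t$, so it contributes half its integral over $[0,T]^2$. Setting $\bar Q=\frac1T\int_0^TQ_t\,dt\in\Omega$ and using Lemma 1, we find that this contribution is
$$\frac{T^2}{2}E(\bar Q-P^*,\bar Q-P^*)\le\frac{T^2}{2}a(\bar Q)=\frac T2\int_0^Ta(Q_t)\,dt\le T\,\Gamma(0).$$
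Pinsker's inequality now gives
$$\frac1T\int_0^T\|Q_t-Q_0\|^2\,dt\le(4+C)\,\Gamma(0).$$

Apply this estimate to the trajectory restarted at time $s$. A fixed time shift does not affect the long-run averages of a bounded function, so
$$\limsup_{T\to\infty}\frac1T\int_0^T\|Q_t-Q_s\|^2\,dt\le(4+C)\,\Gamma(s).$$
Averaging the inequality $\|Q_s-Q_{s'}\|^2\le2\|Q_t-Q_s\|^2+2\|Q_t-Q_{s'}\|^2$ over $t$, we obtain
$$\|Q_s-Q_{s'}\|^2\le2(4+C)\bigl(\Gamma(s)+\Gamma(s')\bigr).$$
The trajectory is therefore Cauchy, with a limit $Q_\infty\in\Omega$. Since $g$ is norm continuous and $\Gamma(0)<\infty$, we have $g(Q_\infty)=0$. In the strongly uninvadable case this forces $Q_\infty=P^*$, and Theorem 3 supplies Lyapunov stability. ∎

**Corollary 5.** *A strongly uninvadable polymorphic state $P^*$ is asymptotically stable in each of the following cases:*

*(a) the game is doubly symmetric, that is, $u(z,w)=u(w,z)$ for all $z,w\in S$;*

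*(b) the game is negative definite, in the sense that $E(Q-P^*,Q-P^*)\le-\kappa\|Q-P^*\|^2$ for some $\kappa>0$ and all $Q\in\Delta$;*

*(c) $S$ is finite.*

*Proof.* In case (a), $K=0$. In general,
$$K(Q,R)\le2\|u\|_\infty\|Q-P^*\|\,\|R-P^*\|\le\|u\|_\infty\bigl(\|Q-P^*\|^2+\|R-P^*\|^2\bigr).$$
So (3.5) holds whenever $g(Q)$ is at least a positive multiple of $\|Q-P^*\|^2$ on $\Omega$. In case (b), this follows from (3.1) with $\lambda=1$ and from $a\ge0$.

In case (c), take $\eta$ such that $g>0$ on $\Omega\setminus\{P^*\}$. For $Q$ in this set, put $\lambda=\|Q-P^*\|/\eta\le1$ and $R=P^*+(Q-P^*)/\lambda$. Since $\eta\le\min_j\alpha_j$, the measure $R$ is a population state at distance $\eta$ from $P^*$. By (3.1) applied to $R$, together with $a(R)\ge0$, we have $g(Q)\ge\lambda^2g(R)$. Finally, $g$ has a positive minimum on the compact set $\{R\in\Delta:\|R-P^*\|=\eta\}$. ∎

Case (b) recovers Bomze's result for polymorphic states, and case (c) is the classical theorem. Case (a) includes the payoff $2-zw$, which Hingu et al. (2016, Example 2) use to motivate going beyond negative definiteness. It applies, of course, only to states that are strongly uninvadable.

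**Remark 1.** The state $\frac12(\delta_{-1}+\delta_1)$ of that example is in fact only strongly unbeatable. There $g(Q)=\bigl(\int z\,Q(dz)\bigr)^2$, which vanishes at every state of mean zero. Theorem 4 still applies, and shows that nearby trajectories converge in norm to states of mean zero.

**Remark 2.** Suppose that $S$ is compact, $u$ is continuous and the polymorphic state $P^*$ is strongly uninvadable. Then nearby trajectories converge *weakly* to $P^*$ even without (3.5), as in Bomze (1990, Theorem 2). Indeed, $t\mapsto g(Q_t)$ is Lipschitz and integrable, so it tends to zero. The set $\Omega$ is weakly compact and $g$ is weakly continuous. Hence every weak limit point is a zero of $g$ in $\Omega$, and so equals $P^*$ when $\eta$ is small. In Example 2, for small $c$, the surviving mutants therefore concentrate near the strategy $0$ without ever playing it.

## 4. Conclusions

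A strongly uninvadable polymorphic state is Lyapunov stable, but it need not attract in the variational norm. Compactness of the strategy space and smoothness of the payoff do not repair this. Asymptotic stability does hold under the additional bound (3.5), and in particular in doubly symmetric games. By Theorem 2, the sum $g(Q)+g(R)$ in that bound cannot be replaced by its $\theta$-th power for any $0<\theta<1$. We do not claim that (3.5) is necessary for stability in an individual game.

## Appendix

Hingu et al. (2016) derive the Assertion from an abstract result, their Theorem 13. Write $\phi(s;\psi)$ for the state at time $s$ of the trajectory starting at $\psi$. The proof of that theorem considers times $t_n\to\infty$ and a state $\psi$ such that $V(Q_{t_n})\to V(\psi)$ and
$$\lim_{s\downarrow0,\ n\to\infty}\bigl|V(\phi(s;\psi))-V(Q_{t_n+s})\bigr|=0. \tag{A.1}$$
If $\psi\ne P^*$, then $V(\phi(s;\psi))<V(\psi)$ for $s>0$. The proof infers that $V(Q_{t_n+s})<V(\psi)$ for small $s$ and large $n$.

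This inference is invalid, because the margin $V(\psi)-V(\phi(s;\psi))$ also vanishes as $s\downarrow0$. It would be valid if the difference in (A.1) tended to zero as $n\to\infty$ for a *fixed* $s>0$. As it stands, (A.1) adds nothing for the replicator dynamics. It follows from $V(Q_{t_n})\to V(\psi)$, since $V$ changes at rate at most $2\|u\|_\infty$ along trajectories.

In Example 1, $V(Q_t)$ decreases to some $v\ge0$ along each trajectory starting near $\delta_0$. The state $\psi=e^{-v}\delta_0+(1-e^{-v})\delta_1$ has $V(\psi)=v$, so (A.1) holds. For the initial states (3.2), however, $v>0$ and $\psi\ne\delta_0$, while $V(Q_{t_n+s})>V(\psi)$ for all $n$ and $s$. Thus Example 1 refutes Theorem 13 as well as Theorem 11.

## References

Baillon, J.-B., 1978. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *Journal of Functional Analysis* 28, 369–376.

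Bomze, I.M., 1990. Dynamical aspects of evolutionary stability. *Monatshefte für Mathematik* 110, 189–206.

Bomze, I.M., 1991. Cross entropy minimization in uninvadable states of complex populations. *Journal of Mathematical Biology* 30, 73–87.

Bomze, I.M., Weibull, J.W., 1995. Does neutral stability imply Lyapunov stability? *Games and Economic Behavior* 11, 173–192.

Bruck, R.E., 1975. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *Journal of Functional Analysis* 18, 15–26.

Cressman, R., Hofbauer, J., 2005. Measure dynamics on a one-dimensional continuous trait space: theoretical foundations for adaptive dynamics. *Theoretical Population Biology* 67, 47–59.

Hingu, D., Mallikarjuna Rao, K.S., Shaiju, A.J., 2016. Evolutionary stability of polymorphic population states in continuous games. arXiv:1605.07544.

Hofbauer, J., Schuster, P., Sigmund, K., 1979. A note on evolutionary stable strategies and game dynamics. *Journal of Theoretical Biology* 81, 609–612.

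Oechssler, J., Riedel, F., 2001. Evolutionary dynamics on infinite strategy spaces. *Economic Theory* 17, 141–162.

Tsybakov, A.B., 2009. *Introduction to Nonparametric Estimation*. Springer, New York.

van Veelen, M., Spreij, P., 2009. Evolution in games with a continuous action space. *Economic Theory* 39, 355–376.
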